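\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Diso}{\Delta_{\mathrm{iso}}}
\newcommand{\DMF}{\bar{\Delta}_{\mathrm{MF}}}

\begin{document}
\title{Age of Information in Sparse Poisson Random Access Networks:
A Low-Density Expansion and a Sharp Threshold for the Mean-Field Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average age-of-information (AoI) of a static Poisson bipolar
network with Rayleigh fading, power-law path loss of exponent $\alpha>2$,
Bernoulli updates, unit-size buffers with replacement, and ALOHA access with
probability $p<1$. The formula of Yang, Arafa, Quek, and Poor for this model
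rests on a mean-field assumption. We analyze the coupled queues without that
assumption. We give explicit upper and lower bounds that hold at every density
$\lambda$ and, for fixed $p$, differ by $O(\lambda^2)$ uniformly in the arrival
rate. For fixed traffic and access parameters we also prove an asymptotic
expansion to every order in $\lambda$. Two further results concern the limit
$\lambda\to0$ at a fixed arrival rate below one. First, the mean-field formula
has a sharp threshold of validity, an explicit $q_{\rm c}$ of order
$(\lambda/\ln(1/\lambda))^{\alpha/(\alpha-2)}$: its error vanishes if
$\liminf(1-p)/q_{\rm c}>1$ and diverges if $\limsup(1-p)/q_{\rm c}<1$. Second,
the age-optimal access probability satisfies
$1-p\sim(K\lambda)^{\alpha/(2\alpha-3)}$ with an explicit constant $K$.
\end{abstract}

\section{Introduction}
A monitor is useful only if its data are recent, and the age-of-information
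(AoI) \cite{KYG} measures how recent they are. When many links share a band,
their ages are hard to compute, because a link interferes for as long as it holds
a packet and holds the packet for as long as the others prevent its delivery.
For saturated Poisson networks this feedback is absent, and the average AoI is
the mean local delay studied in \cite{BB,Hae}. For unsaturated traffic, Hu, Zhong,
and Zhang \cite{HZZ} bound the AoI by comparison with a dominant and a favorable
system. These systems give the interferers different activity levels, so such
bounds already differ at first order in the density. Mankar, Abd-Elmagid, and
Dhillon \cite{MAD} refine the dominant system for the peak AoI, treating the
activities of the interferers as independent. Sun \emph{et al.} \cite{Sun}
optimize the peak AoI under high mobility. Closest to the present work, Yang,
Arafa, Quek, and Poor \cite[Theorems~1 and~2]{YAQP} express the average AoI of a
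static network with last-come first-serve replacement (LCFS-R) buffers through a
fixed-point equation. That result and its journal extension \cite{YAQPj} assume
that the queues evolve independently. They are supported by simulation and come
without an error bound.

This paper removes the independence assumption and determines what happens to
the formula of \cite{YAQP} in sparse networks. Throughout, the access probability
satisfies $p<1$. Theorem~\ref{thm:bounds} encloses the true network average AoI
between explicit bounds, which hold at every density and have the same first-order
term. Theorem~\ref{thm:series} gives the low-density expansion to every order.
For a fixed arrival rate below one and vanishing density,
Theorem~\ref{thm:threshold} finds how close $p$ may come to one before the
mean-field formula fails, including the constant in the threshold. In the same
regime, Theorem~\ref{thm:opt} finds the optimal access probability. It also shows
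that, for every fixed $p$ close enough to one, the mean-field formula has the
wrong first-order term.

Several of the tools are borrowed. The backward construction of stationary
regimes is due to Loynes \cite{Loy}, and Sankararaman, Baccelli, and Foss
\cite{SBF} combined it with rate conservation in an infinite network of
interfering queues. The age gain comes from \cite{CGHS}. Our moment equations
are a discrete-time counterpart of the method in \cite{YK}; see \cite{Fou} for a
two-user AoI analysis with different traffic. Theorem~\ref{thm:series} is a
factorial moment expansion in the sense of \cite{RS,Bla}, and our contribution
there is the control of its remainder for the infinite coupled system.

\section{System Model}
The model is that of \cite{YAQP}, without their Assumption~1.

\subsection{Spatial Configuration and Physical Layer Parameters}
The transmitters $X_j$ form a Poisson point process (PPP) of density $\lambda$ in
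the plane. The receiver $y_j$ lies at distance $r$ from $X_j$ in an independent
uniform direction. The links thus form a PPP of intensity $\lambda\mathsf m$,
where $\mathsf m$ is Lebesgue measure times the uniform law of the direction.
Under the Palm distribution, a typical link $0$ is added with $y_0$ at the origin
and $X_0=(r,0)$. We write $\Phi$ for the set of the other links. Positions do not
change with time. The path loss is $\|x\|^{-\alpha}$ with $\alpha>2$. The fading
gains are unit-mean exponential and independent over transmitter--receiver pairs
and slots. The ratio of transmit power to noise power is $\rho\in(0,\infty]$.

\subsection{Temporal Configuration and Transmission Protocol}
Time is slotted. A slot opens with independent arrivals, one at each link with
probability $\xi\in(0,1]$, and a new packet overwrites any stored one. Each link
that holds a packet then transmits with probability $p\in(0,1)$. If its
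signal-to-interference-plus-noise ratio (SINR) exceeds $\theta>0$, the packet is
delivered at the end of the slot and leaves the buffer. We abbreviate
\begin{equation}
q=1-p,\qquad \epsilon=1-\xi,\qquad \delta=2/\alpha,\qquad
\nu=e^{-\theta r^\alpha/\rho},\qquad s=p\nu .
\end{equation}

\subsection{Age of Information}
\begin{definition}
\textit{The age $\Delta_0(t)$ is $t$ minus the arrival slot of the newest packet
delivered over link $0$ before slot $t$. The network average AoI is the Palm
expectation}
\begin{equation}
\bar\Delta=\E\Big[\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_0(t)\Big].
\end{equation}
\end{definition}
All results hold for arbitrary initial buffer contents and any finite initial
age. An isolated link has average age $\Diso=1/\xi+1/s-1$.

\section{Analysis}
We first derive an exact balance equation for the age, then solve the network of
two links, and finally pass to the Poisson network. The proofs are collected in
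the Appendix. The parameters $\alpha,\theta,r,\rho$ are fixed in all limits.

\subsection{Preliminaries}
\subsubsection{SINR and blocking}
Put
\begin{equation}
w(x)=\frac1{1+\|x\|^\alpha/(\theta r^\alpha)},\qquad w_{ji}=w(X_j-y_i),\qquad
\omega=\int_{\mathbb R^2}w(x)\,dx=\frac{\pi^2\delta\, r^2\theta^\delta}{\sin\pi\delta}.
\end{equation}
By scaling, $\int aw/(1-aw)\,dx=\omega a(1-a)^{\delta-1}$ for $0\le a<1$. We set
\begin{equation}
N=\lambda\omega,\qquad
M=\lambda\int\frac{pw}{1-pw}\,dx=Npq^{\delta-1}.
\end{equation}
Given the active transmitters, the events $\{\mathrm{SINR}_i>\theta\}$ are
independent over $i$. Their probabilities are $\nu\prod_j(1-w_{ji})$, with the
product over the active $j\ne i$. Given $\Phi$, we may therefore drive the network
by independent Bernoulli variables $A_i(t)$, $U_i(t)$, $G_i(t)$, $W_{ji}(t)$,
$t\in\mathbb Z$, with means $\xi$, $p$, $\nu$, $w_{ji}$. They indicate an
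arrival, an access grant, survival of the noise, and blocking of $i$ by $j$.
Let $B_i(t)$ indicate a full buffer after the arrivals of slot $t$. Then
\begin{equation}\label{eq:dyn}
\begin{aligned}
V_i(t)&=U_i(t)G_i(t)\prod_{j\ne i}\big(1-W_{ji}(t)U_j(t)B_j(t)\big),\\
B_i(t+1)&=\max\big\{A_i(t+1),\,B_i(t)(1-V_i(t))\big\}.
\end{aligned}
\end{equation}
Here $V_i(t)=1$ means that link $i$ delivers its packet if it has one. Thus
\begin{equation}\label{eq:age}
\Delta_0(t)=t-\max\{t':A_0(t')=1,\ V_0(t'')=1\text{ for some }t'\le t''<t\}
\end{equation}
as soon as this set is nonempty.

\subsubsection{Stationary regimes}
The buffer update in \eqref{eq:dyn} is monotone. Each $V_i(t)$ involves almost
surely finitely many buffers, since $\sum_jw_{ji}<\infty$. Starting at time $-m$
with all buffers empty, or all full, and letting $m\to\infty$ therefore gives two
stationary solutions. We call them the \emph{extremal regimes}. We do not assume
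that they coincide, and every estimate below is proved for both.

We often use the following \emph{comparison principle}. On a finite set $S$ of
links, deleting the other links or some blocking events can only lower the $B_j$
and raise the $V_j$, while forcing extra failures does the opposite. Indeed, the
compared systems agree on $S$ in any slot in which all links of $S$ have arrivals.
The ordering then propagates by induction, and such slots occur arbitrarily far in
the past. For the same reason, a finite network has a unique stationary regime.

\subsubsection{Conditional age of information}
Let $Y(t)\ge1$ count the slots from the latest arrival at link $0$ to slot $t$,
both included. The \emph{age gain} $Z(t)=\Delta_0(t)-Y(t)+1$ is nonnegative, and
it is positive exactly when $B_0(t)=1$. Let
$\mu_*=\nu\prod_{j\ne0}(1-pw_{j0})$ be the success probability of link $0$ when
all buffers are full.

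\begin{lemma}\label{lem:balance}
\textit{In each extremal regime, $z=\E[Z|\Phi]$ is almost surely finite, and
\begin{equation}\label{eq:balance}
\E[\Delta_0|\Phi]=\frac1\xi+z-1,\qquad
\E\Big[Z\prod_{j\ne0}(1-pw_{j0}B_j)\,\Big|\,\Phi\Big]=\frac1s .
\end{equation}
In particular, $1/s\le z\le1/(p\mu_*)$. For every initial state, $\bar\Delta$
lies between the two values of $1/\xi+\E[z]-1$.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:balance}.
\end{IEEEproof}

The probability generating functional (PGFL) of the PPP gives
$\E[\nu/\mu_*]=e^M$. We thus recover the known saturated bound
\begin{equation}\label{eq:sat}
0\le\bar\Delta-\Diso\le(e^M-1)/s .
\end{equation}

\subsubsection{The mean-field formula}
The result of \cite[Theorems~1 and~2]{YAQP} can be written as
\begin{equation}\label{eq:MF}
\DMF=\frac1\xi+\E\Big[\frac1{p\mu}\Big]-1,\qquad
\mu\stackrel{d}{=}\nu\prod_{j\ne0}\big(1-a(\mu_j)w_{j0}\big),\qquad
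a(\mu)=\frac{p\xi}{\xi+\epsilon p\mu},
\end{equation}
where the $\mu_j$ are independent copies of $\mu$, independent of $\Phi$. Their
fixed-point equation is the Gil-Pelaez inversion of this identity in law. Below,
$\DMF$ may be computed from any solution.

\begin{lemma}\label{lem:MF}
\textit{Fix $\xi\in(0,1)$ and let $\lambda\to0$. Then $\DMF=\Diso+O(\lambda)$
uniformly in $p\in(0,1)$. For fixed $p$,
\begin{equation}
\DMF=\Diso+\lambda C_{\rm MF}(p)+o(\lambda),\qquad
C_{\rm MF}(p)=\frac\omega s\,a(\nu)\big(1-a(\nu)\big)^{\delta-1}.
\end{equation}}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:MF}.
\end{IEEEproof}

\subsection{Two Interacting Links}
Consider links $0$ and $1$ alone, with $u=w_{10}$ and $v=w_{01}$. Define in turn
\begin{equation}\label{eq:defs}
\begin{gathered}
d=\xi+\epsilon s,\qquad \sigma=s(2-pu-pv)-s^2(1-u)(1-v),\qquad
D=\xi(1-pu)+\epsilon\sigma,\\
R=\xi^2(2-d)+\xi\epsilon s(2-pu-pv)+\epsilon^2d\sigma,\\
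b=\frac{\xi^2(2-d)}R,\qquad b_0=\frac{\xi+\epsilon spu\,b}d,\qquad
b_1=\frac{\xi+\epsilon spv\,b}d,\\
h=\frac{db+\xi(1-d)b_0}{R+\xi\epsilon spv},\qquad
g=\xi\,\frac{(1-s)(b_1+\epsilon)+spv\,h}{1-\epsilon^2(1-s)} .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:two}
\textit{In the stationary two-link network, $\E[ZB_1]=(\xi/s+\epsilon g)/D$. The
average age of link $0$ is $\Diso+\psi(u,v)$, where}
\begin{equation}
\psi(u,v)=\frac{pu\,(\xi/s+\epsilon g)}{D}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

Integrating over the position and direction of link $1$, we set
\begin{equation}\label{eq:C1}
C_1(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\int_{\mathbb R^2}
\psi\Big(w(x),\,w\big(x+r(\cos\varphi-1,\sin\varphi)\big)\Big)\,dx\,d\varphi .
\end{equation}
The bound $z\le1/(p\mu_*)$ for two links gives $\psi\le pu/(s(1-pu))$, so
$\lambda C_1\le M/s$.

\subsection{Network Average AoI}
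The first theorem takes the place of \eqref{eq:MF}. It needs neither an
independence assumption nor a fixed point.

\begin{theorem}\label{thm:bounds}
\textit{For all $\lambda>0$, $\xi\in(0,1]$, and $p\in(0,1)$,}
\begin{equation}\label{eq:bounds}
\lambda C_1(p)\,e^{-pN}\ \le\ \bar\Delta-\Diso\ \le\
\lambda C_1(p)+\frac{27M^2e^M}{s}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

Since $pN\le M$ and $\lambda C_1\le M/s$, it follows that
$|\bar\Delta-\Diso-\lambda C_1|\le27M^2e^M/s$. This error bound does not depend
on $\xi$.

For the higher orders, let $F(S)$ be the stationary average age of link $0$ in
the finite network $\{0\}\cup S$, whose buffers form a Markov chain with
$2^{|S|+1}$ states. Define
\begin{equation}\label{eq:Ck}
C_k=\frac1{k!}\int\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}
F(\{l_i:i\in I\})\ \mathsf m(dl_1)\cdots\mathsf m(dl_k).
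\end{equation}
For $k=1$ this agrees with \eqref{eq:C1}.

\begin{theorem}\label{thm:series}
\textit{Fix $\xi\in(0,1]$ and $p\in(0,1)$. The integrals \eqref{eq:Ck} converge
absolutely, and for every fixed $n\ge1$,}
\begin{equation}
\bar\Delta=\Diso+\sum_{k=1}^nC_k\lambda^k+O(\lambda^{n+1}),\qquad\lambda\to0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:series}.
\end{IEEEproof}

The expansion is asymptotic; convergence of the infinite series is not claimed.
We next let $p$ vary with $\lambda$. Put
\begin{equation}\label{eq:qc}
\beta=\ln(1+\theta),\qquad
q_{\rm c}=\bigg(\frac{e(1-\delta)\beta N}{2\ln(1/N)}\bigg)^{\frac1{1-\delta}},\qquad
J(x)=\begin{cases}1+\ln x,&0<x\le1,\\ x,&x\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:threshold}
\textit{Fix $\xi\in(0,1)$, let $\lambda\to0$, and let $p=p(\lambda)\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\liminf q/q_{\rm c}>1$, then $\bar\Delta-\DMF\to0$.
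\item[(ii)] If $\limsup q/q_{\rm c}<1$, then $\bar\Delta\to\infty$, whereas
$\DMF\to1/\xi+1/\nu-1$.
\item[(iii)] If $q/q_{\rm c}\to y\in(0,1)$, then
\begin{equation}
\frac{\ln\bar\Delta}{\ln(1/\lambda)}\to\frac{2J(y^{\delta-1}/e)}{(1-\delta)\beta}.
\end{equation}
\end{enumerate}}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

To state the last result, let $\kappa=\epsilon\nu/(\xi+\epsilon\nu)$ and
\begin{equation}\label{eq:K}
K=\frac{r^2\theta^{3/\alpha}}{2\pi}\int_{\mathbb R^3}
\frac{(1+\kappa)\,d\zeta}
{\big[1+\kappa+(\zeta_1^2+\zeta_2^2)^{\alpha/2}
+\kappa(\zeta_1^2+\zeta_3^2)^{\alpha/2}\big]^2},\qquad
q_*=(K\lambda)^{\frac{\alpha}{2\alpha-3}} .
\end{equation}

\begin{theorem}\label{thm:opt}
\textit{Fix $\xi\in(0,1)$. Then $0<K<\infty$ and
\begin{equation}\label{eq:deriv}
C_1'(p)\sim\frac K\nu\,q^{3/\alpha-2},\qquad p\uparrow1 .
\end{equation}
Consequently, $C_1(p)\ne C_{\rm MF}(p)$ for all $p$ close enough to one. As
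$\lambda\to0$, a choice $p=p(\lambda)$ attains $\inf_{0<p<1}\bar\Delta$ up to
$o(q_*)$ if and only if $1-p\sim q_*$. Moreover,
\begin{equation}\label{eq:optval}
\inf_{0<p<1}\bar\Delta-\Big(\frac1\xi+\frac1\nu-1\Big)\sim
\begin{cases}
C_1(1^-)\,\lambda,&2<\alpha<3,\\[2pt]
(K/\nu)\,\lambda\ln(1/\lambda),&\alpha=3,\\[2pt]
\dfrac{2\alpha-3}{(\alpha-3)\nu}\,q_*,&\alpha>3,
\end{cases}
\end{equation}
where $0<C_1(1^-)<\infty$ in the first case.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\begin{remark}
\textit{The condition $\xi<1$ in the last two theorems is needed. At $\xi=1$
every buffer is always full, and $\bar\Delta=\DMF=e^M/s$.}
\end{remark}

\section{Numerical Example and Discussion}
The figures in this section are evaluated from the formulas; no simulation is
involved. Take $\alpha=3.8$, $\theta=0$~dB, $r=0.5$~m, and negligible noise, as
in \cite{YAQP}, so that $\omega\approx1.30$~m$^2$. For $\lambda=10^{-2}$~m$^{-2}$
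and $p=1/2$ we have $M\approx0.009$. Theorem~\ref{thm:bounds} then places
$\bar\Delta$ within $0.005$ slots of $\Diso+\lambda C_1$ for every arrival rate.
The constant $27$ is not optimized, and \eqref{eq:sat} is the better upper bound
unless $M$ is small.

For this path loss exponent and fixed $\xi<1$, both the optimal back-off
probability $q_*$ and the least age penalty due to interference are of order
$\lambda^{19/23}$. By Lemma~\ref{lem:MF}, the mean-field formula predicts a
penalty of only $O(\lambda)$. It was concluded in \cite{YAQP} that ALOHA brings no
gain at low density, and the approximate rule in \cite[Remark~3]{YAQPj} selects
$p=1$ there. Theorem~\ref{thm:opt} shows that a small back-off remains optimal.
The cause is a pair of links in which each transmitter lies next to the other's
receiver. Once both buffers fill, each link keeps the other's buffer full.

The threshold $q_{\rm c}$ has a different origin. Informally, when $k$
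transmitters crowd around $y_0$, link $0$ has two ways to succeed. They may all
stay silent, with probability $q^k$, or they may all empty their buffers, with
probability about $e^{-\beta k^2/2}$. The two are equal at
$k_*=2\ln(1/q)/\beta$. Larger groups act as if saturated and contribute about
$M^k/k!$ to the average age, and these terms become large when $eM>k_*$. Such
groups are very rare, so the divergence is compatible with the good agreement
seen in finite simulations. Both mechanisms rely on the singularity of the
power-law path loss at the origin.

\section{Conclusion}
We have analyzed the average AoI of the static Poisson LCFS-R network with $p<1$
without assuming independent queues. The age is enclosed by explicit bounds that
agree to first order in the density, and it has a low-density expansion to every
order. For a fixed arrival rate below one and vanishing density, we located the
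sharp threshold at which the mean-field formula fails and found the optimal
access probability. We have not determined the corresponding threshold for fixed
density and vanishing arrival rate.

\appendix
Besides the PGFL, we use the multivariate Mecke formula \cite[Ch.~4]{LP}: for
$f\ge0$, with the sum taken over distinct links of $\Phi$,
\begin{equation*}
\E\sum_{l_1,\dots,l_k}f(l_1,\dots,l_k;\Phi)=
\lambda^k\int\E f(l_1,\dots,l_k;\Phi\cup\{l_1,\dots,l_k\})\,d\mathsf m^k .
\end{equation*}
We also use the tilted law
\begin{equation}\label{eq:tilt}
d\tilde\Prob=e^{-M}(\nu/\mu_*)\,d\Prob .
\end{equation}
By the PGFL, under $\tilde\Prob$ the transmitters of $\Phi$ form a PPP of intensity
$\lambda/(1-pw)=\lambda+\lambda pw/(1-pw)$, still with independent uniform
directions. The letters $c,c'$ denote positive constants that may change from
line to line.

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}
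Call a slot \emph{clear} if $A_0=U_0=G_0=1$ and $U_jW_{j0}=0$ for all $j\ne0$.
In a clear slot, link $0$ delivers a fresh packet whatever the buffers hold.
Given $\Phi$, slots are clear independently with probability $\xi p\mu_*>0$. The
age is at most the time since the last clear slot, so it has a finite conditional
mean. The definitions give
\begin{equation}\label{eq:YZ}
Y(t+1)=1+(1-A_0(t+1))Y(t),\qquad
Z(t+1)=Z(t)(1-V_0(t))+A_0(t+1)Y(t).
\end{equation}
Since $\E[Y]=1/\xi$, we obtain the first identity in \eqref{eq:balance} and, by
stationarity, $\E[ZV_0|\Phi]=1$. The variables $U,G,W$ of slot $t$ are independent
of $(Z(t),B(t))$. Averaging over them gives the second identity.

Now start the network at time $0$ from any state. Let $V^{m,+}(t)$ and
$V^{m,-}(t)$ be the values of $V_0(t)$ in copies restarted at time $t-m$ with all
buffers full and all buffers empty, respectively. Then
$V^{m,+}(t)\le V_0(t)\le V^{m,-}(t)$ for $t\ge m$. After the first clear slot
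following time $m$, the ages computed by \eqref{eq:age} from these two sequences
enclose $\Delta_0(t)$. Given $\Phi$, both age sequences are stationary and
ergodic, being functions of shifts of an i.i.d.\ sequence. Their time averages
therefore converge to their conditional means. As $m\to\infty$, these means
converge to those of the extremal regimes by dominated convergence, because only
the slots since the last clear slot matter. Averaging over $\Phi$ completes the
proof.

\subsection{Proof of Lemma~\ref{lem:MF}}\label{app:MF}
Let $m(t)=\E[(\nu/\mu)^t]$ and $a=a(\mu)\le p$. Then $\DMF-\Diso=(m(1)-1)/s$, and
the PGFL gives
\begin{equation}\label{eq:mt}
\ln m(t)=\lambda\,\E\int\big((1-aw)^{-t}-1\big)\,dx .
\end{equation}
Thus $1\le m(1)\le e^M$, which proves the uniform estimate for $p\le1/2$.

For $p\ge1/2$ we have $1-a\ge\epsilon\mu/2$. Let $0<t\le1$ and
$t'=\max\{t-\delta/2,0\}$. Then
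\begin{equation*}
(1-aw)^{-t}-1\le w(1-aw)^{-t}\le(1-a)^{-t'}\,w(1-w)^{-\delta/2}.
\end{equation*}
The function $w(1-w)^{-\delta/2}$ is integrable, as its singularity is of order
$\|x\|^{-1}$. Hence $\ln m(t)\le c\lambda\,m(t')$, with $c$ independent of $p$.
Starting from $m(0)=1$, at most $\lceil\alpha\rceil$ applications give
$m(1)=1+O(\lambda)$.

Finally, $\E[1-\mu/\nu]\le N$, so $\mu\to\nu$ in probability. By \eqref{eq:mt},
$\ln m(1)=N\E[a(1-a)^{\delta-1}]$. For fixed $p$, bounded convergence gives the
stated coefficient.

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}
We use only three facts about a slot. Given the past and the current buffers,
$V_0=1$ has probability $s(1-puB_1)$ and $V_1=1$ has probability $s(1-pvB_0)$.
If both buffers are full, at least one link succeeds with probability $\sigma$.

Write $b_i=\E[B_i]$ and $b=\E[B_0B_1]$. Stationarity in \eqref{eq:dyn} gives
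\begin{gather*}
b_0=\xi+\epsilon[(1-s)b_0+spu\,b],\qquad b_1=\xi+\epsilon[(1-s)b_1+spv\,b],\\
b=\xi(b_0+b_1)-\xi^2+\epsilon^2(1-\sigma)b .
\end{gather*}
The solution is the one in \eqref{eq:defs}, because
\begin{equation}\label{eq:R}
R=d\,[1-\epsilon^2(1-\sigma)]-\xi\epsilon sp(u+v).
\end{equation}

Next put $h_i=\E[YB_i]$, $h=\E[YB_0B_1]$, and $\tilde h_i=\E[YB_i(1-V_i)]$. Then
$\tilde h_0=(1-s)h_0+spu\,h$ and $\tilde h_1=(1-s)h_1+spv\,h$. The recursion for
$Y$ in \eqref{eq:YZ} gives
\begin{equation*}
h_0=b_0+\epsilon\tilde h_0,\qquad h_1=b_1+\epsilon+\epsilon^2\tilde h_1,\qquad
h=b+\xi\epsilon\tilde h_0+\epsilon^2(1-\sigma)h .
\end{equation*}
The first equation yields $\epsilon\tilde h_0=[(1-d)b_0+\epsilon spu\,h]/d$. With
\eqref{eq:R}, the third then yields the value of $h$ in \eqref{eq:defs}, and the
second yields $\xi\tilde h_1=g$.

Finally, put $z_1=\E[ZB_1]$. The balance equation \eqref{eq:balance} reads
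$z=1/s+pu\,z_1$. Split $\E[Z(t+1)B_1(t+1)]$ according to the value of $A_1(t+1)$,
and recall that $Z>0$ forces $B_0=1$. This gives
\begin{equation*}
z_1=\xi z+\epsilon\big[(1-\sigma)z_1+\xi\tilde h_1\big].
\end{equation*}
Eliminating $z$ gives $Dz_1=\xi/s+\epsilon g$, and then $z-1/s=\psi(u,v)$.

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}
Fix an extremal regime. Let $z_j=\E[ZB_j|\Phi]$, and let $z_j^\circ$ be the same
quantity in the network $\{0,j\}$. By the comparison principle,
$z_j\ge z_j^\circ$. By Lemma~\ref{lem:two},
$pw_{j0}z_j^\circ=\psi(w_{j0},w_{0j})$. For numbers $x_j\in[0,1]$,
\begin{equation*}
\sum_jx_j\prod_{k\ne j}(1-x_k)\le1-\prod_j(1-x_j)\le\sum_jx_j .
\end{equation*}
Taking $x_j=pw_{j0}B_j$ in \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:sandwich}
\sum_{j\ne0}\psi(w_{j0},w_{0j})\prod_{k\ne0,j}(1-pw_{k0})\ \le\ z-\frac1s\ \le\
\sum_{j\ne0}pw_{j0}z_j .
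\end{equation}
By the Mecke formula and the PGFL, the left side has mean $\lambda C_1e^{-pN}$.
This proves the lower bound.

For the upper bound, fix $j$. Call a slot \emph{jammed} if some $k\ne0,j$ has
$U_k=1$ and $\max\{W_{k0},W_{kj}\}=1$. Slots are jammed independently of each
other and of the variables driving the network $\{0,j\}$, with a probability
\begin{equation*}
\eta_j\le\sum_{k\ne0,j}p(w_{k0}+w_{kj}),\qquad \vartheta:=1-\eta_j>0 .
\end{equation*}
Force both links of the network $\{0,j\}$ to fail in jammed slots, and mark the
quantities of this system by primes. The comparison principle gives
$z_j\le z_j'$. The three facts used in Appendix~\ref{app:two} hold with
$(s,\sigma)$ replaced by $(\vartheta s,\vartheta\sigma)$, and hence so do the
resulting formulas. We have
\begin{equation*}
\vartheta d\le d'\le d,\qquad 1-d'\le1-d+\eta_j,\qquad
2-d'\le\frac{2-d}\vartheta,\qquad R'\ge\vartheta^2R,\qquad D'\ge\vartheta D .
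\end{equation*}
Also $R\ge\xi^2$, $b_i'\le1$, and
$1-\epsilon^2(1-\vartheta s)\ge\vartheta[1-\epsilon^2(1-s)]\ge\vartheta s$.
Substituting into \eqref{eq:defs} gives, successively,
\begin{equation*}
b'\le\vartheta^{-3}b,\qquad b_i'\le\vartheta^{-3}b_i,\qquad
h'\le\vartheta^{-5}h+\vartheta^{-2}\eta_j/\xi,\qquad
g'\le\vartheta^{-5}(g+3\eta_j).
\end{equation*}
Therefore $\vartheta^6z_j\le z_j^\circ+3\eta_j/D$. Now $\vartheta^6\ge1-6\eta_j$
and $z_j\le z\le1/(p\mu_*)$. Since $\sigma\ge s(1-pu)$, we also have
$D\ge s(1-pu)\ge p\mu_*$. It follows that
\begin{equation*}
z_j\le z_j^\circ+\frac{9\eta_j}{p\mu_*}.
\end{equation*}
Insert this into \eqref{eq:sandwich} and use \eqref{eq:tilt}:
\begin{equation*}
\E[z]-\frac1s\le\lambda C_1+\frac{9e^M}s\,
\tilde\E\sum_{j,k\in\Phi,\ j\ne k}pw_{j0}\,(pw_{k0}+pw_{kj}).
\end{equation*}
Against the tilted intensity, $pw_{k0}$ integrates to $M$. For any position of
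link $j$, $pw_{kj}$ integrates to at most $pN+M\le2M$. The last expectation is
thus at most $3M^2$, and Lemma~\ref{lem:balance} completes the proof.

\subsection{Proof of Theorem~\ref{thm:series}}\label{app:series}
Drive all subnetworks by the same variables. For finite $S\subset\Phi$, let
$\Delta(S)$ be the age of link $0$ at time $0$ in the stationary network
$\{0\}\cup S$. Let $\Delta(\Phi)$ be this age in an extremal regime. Let $\tau(S)$
be the least $t\ge1$ such that, in slot $-t$, all links of $\{0\}\cup S$ have
arrivals, $U_0=G_0=1$, and $U_j=0$ for all $j\in S$. Then $\tau(S)$ increases with
$S$, and $\Delta(S)\le\tau(S)$. Hence
\begin{equation*}
\mathsf D(S):=\sum_{T\subset S}(-1)^{|S|-|T|}\Delta(T)
\quad\text{satisfies}\quad|\mathsf D(S)|\le2^{|S|}\tau(S).
\end{equation*}

A link $l\in\Phi\setminus S$ \emph{touches} $S$ if $W_{lj}(t)=1$ for some
$j\in\{0\}\cup S$ and some $-\tau(S)\le t<0$. A finite set $S\subset\Psi$ is
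\emph{closed} in $\Psi\subset\Phi$ if no link of $\Psi$ touches it. A
\emph{chain} is a sequence $(l_1,\dots,l_k)$, possibly empty, in which each $l_m$
touches $\{l_1,\dots,l_{m-1}\}$. We record three facts.
\begin{enumerate}
\item[(a)] If $S$ is closed in $\Psi$, then $\Delta(T)=\Delta(T\cap S)$ for every
$T\subset\Psi$ that is finite or equal to $\Phi$. Indeed, in slot $-\tau(S)$ the
buffers of $\{0\}\cup(T\cap S)$ are full and link $0$ delivers a fresh packet,
and no other link of $T$ blocks these links from that slot to slot $-1$. In
particular, $\mathsf D(T)=0$ for finite $T\subset\Psi$ with $T\not\subset S$.
\item[(b)] If $\mathsf D(T)\ne0$, then $T$ can be ordered as a chain. This follows
from (a), since a maximal chain in $T$ is closed in $T$.
\item[(c)] A set closed in $\Phi$ contains every chain. Otherwise, by the
monotonicity of $\tau$, the first link of the chain outside the set would touch
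the set.
\end{enumerate}

Put $\mathcal R=\Delta(\Phi)-\sum_{|T|\le n}\mathsf D(T)$. If there is no chain of
length $n+1$, a maximal chain is a closed set $S$ with $|S|\le n$. Then (a) and
M\"obius inversion give $\mathcal R=\Delta(S)-\sum_{T\subset S}\mathsf D(T)=0$.
If there is such a chain, then by (c) no set of size at most $n$ is closed in
$\Phi$, so every shorter chain extends to length $n+1$. In both cases, (b) gives
\begin{equation}\label{eq:rem}
|\mathcal R|\le\sum_{\text{chains }\mathbf l=(l_1,\dots,l_{n+1})}
\big[\Delta(\Phi)+2^{n+1}\tau(\mathbf l)\big].
\end{equation}

Apply the Mecke formula to \eqref{eq:rem}, so that $\mathbf l$ is now added to
$\Phi$. Let $\tau'$ be defined as $\tau(\mathbf l)$, with the additional
requirement that $U_jW_{j0}=0$ for all $j\in\Phi$. It bounds both
$\tau(\mathbf l)$ and $\Delta(\Phi\cup\mathbf l)$. Given $\Phi$, it is geometric
with parameter $\xi p\mu_*(\xi q)^{n+1}$. It depends neither on the positions of
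$\mathbf l$ nor on the blocking variables within $\{0\}\cup\mathbf l$. Averaging
over those variables alone, the probability that $\mathbf l$ is a chain is at most
\begin{equation*}
\prod_{m=1}^{n+1}\Big(\tau'\sum_{i=0}^{m-1}w_{l_ml_i}\Big),\qquad l_0=0 .
\end{equation*}
Integrating over $l_{n+1},\dots,l_1$ in this order gives
$(n+1)!\,(\omega\tau')^{n+1}$. Hence
\begin{equation*}
\E|\mathcal R|\le c\lambda^{n+1}\E[(\tau')^{n+2}]
\le c'\lambda^{n+1}\E[\mu_*^{-(n+2)}].
\end{equation*}
The last expectation is bounded for $\lambda\le1$ by the PGFL, because $p<1$.

The same integration for chains of length $k$, together with (b), shows that
$\int\E|\mathsf D(\{l_1,\dots,l_k\})|\,d\mathsf m^k<\infty$. So \eqref{eq:Ck}
converges absolutely, and the Mecke formula gives
$\E\sum_{|T|=k}\mathsf D(T)=C_k\lambda^k$. Since
$\E\,\mathsf D(\emptyset)=\Diso$, both extremal regimes have the stated expansion.
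Lemma~\ref{lem:balance} transfers it to $\bar\Delta$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
By Lemma~\ref{lem:MF}, it suffices to compare $\bar\Delta$ with $\Diso$. If $q$ is
bounded away from zero, \eqref{eq:sat} gives $\bar\Delta-\Diso=O(\lambda)$.
Passing to subsequences, we may therefore assume that $q\to0$. Put
\begin{equation*}
L=\ln(1/q),\qquad k_*=2L/\beta .
\end{equation*}
For small $q$, the ratio $M/k_*$ is decreasing in $q$. If
$q/q_{\rm c}\to y\in(0,\infty)$, then $L\sim\ln(1/\lambda)/(1-\delta)$ and
$M/k_*\to y^{\delta-1}/e$. Thus $\limsup M/k_*<1/e$ in case (i), and
$\liminf M/k_*>1/e$ in case (ii).

Fix $\eta\in(0,1/4)$ and write
\begin{equation*}
\ell_{lj}=-\ln(1-w_{lj})=\ln\big(1+\theta r^\alpha\|X_l-y_j\|^{-\alpha}\big).
\end{equation*}
Let $S=\{j\in\Phi:\|X_j\|\le\varrho\}$. For distinct $l,j\in S$, the distance
$\|X_l-y_j\|$ is within $2\varrho$ of $r$. We can therefore fix $\varrho<r/2$ so
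small that
\begin{equation}\label{eq:ell}
\beta/(1+\eta)\le\ell_{lj}\le(1+\eta)\beta\qquad(l,j\in S,\ l\ne j).
\end{equation}
Finally, put
$\hat M=\lambda\int_{\|x\|\le\varrho}(1-pw)^{-1}dx=M+O(\lambda)$.

\emph{Step 1: large groups stay full.}
Suppose that $|S|=k$, where $k\ge(1+\eta)^2k_*$ and $k=O(L)$. Let $n_S$ be the
number of $j\in S$ with $B_j=0$. We claim that, for small $q$ and uniformly over
such configurations,
\begin{equation}\label{eq:full}
\E[q^{-n_S}|\Phi]\le4/\xi .
\end{equation}
Put $\gamma=2L/k$, which is bounded above and away from zero, and
$\beta'=(1+\eta)\gamma\le\beta/(1+\eta)$. By \eqref{eq:ell} and the comparison
principle, we may delete all links outside $S$ and lower every blocking
probability to $1-e^{-\beta'}$. For a number $a$ of full buffers, define the
decreasing function
\begin{equation*}
f(a)=e^{\gamma(k^2-a^2)/2}\ \ge\ q^{-(k-a)} .
\end{equation*}

Suppose that $a$ buffers are full after the arrivals of a slot, and let
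$\tilde a$ be the number still full at its end. Consider the event that $i$ of the
$a$ links stay silent, $l=a-i$ transmit, and $m\ge1$ succeed. Its probability is
at most $(kq)^ik^me^{-\beta'm(l-1)}$, and on it
$f(\tilde a)/f(a)=e^{\gamma m(l+i-m/2)}$. Since $m\le k-i$,
\begin{equation*}
\gamma m(i-m/2)\le\gamma i\min\{i/2,\,k-i\}\le\gamma ik/3=2Li/3 .
\end{equation*}
The contribution of this event to $\E[f(\tilde a)|a]/f(a)$ is therefore at most
\begin{equation}\label{eq:term}
\big(ke^{-L/3}\big)^i\big(ke^{\beta-\eta\gamma l}\big)^m .
\end{equation}
Let $a\ge a_0:=k^{1/3}$. The terms with $l\ge a/2$ sum to $o(1)$, because both
bases in \eqref{eq:term} tend to zero uniformly and $m\ge1$. If $l<a/2$, then
$m<i$, and these terms sum to at most
$\sum_{i\ge1}i(k^2e^{\beta-L/3})^i=o(1)$. Hence, uniformly in $a\ge a_0$,
\begin{equation}\label{eq:service}
\E[f(\tilde a)|a]\le(1+o(1))f(a).
\end{equation}

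Now let $\tilde a$ and $\tilde a'$ be the counts at the ends of two consecutive
slots. We bound $\E[f(\tilde a')|\tilde a]$ in three cases.
\begin{itemize}
\item If $\tilde a=k$, it is at most $1+o(1)$, by \eqref{eq:service}.
\item If $a_0\le\tilde a<k$, an empty buffer is refilled with probability at least
$\xi$, which multiplies $f$ by at most $e^{-\gamma a_0}$. With
\eqref{eq:service}, the bound is $(\epsilon+o(1))f(\tilde a)$.
\item If $\tilde a<a_0$, at least $\xi k/2$ links have arrivals, except with
probability at most $e^{-ck}$. The bound is
$f(0)(e^{-ck}+2e^{-\gamma\xi^2k^2/8})$. This is $o(f(\tilde a))$, because
$f(0)\le e^{\gamma k^{2/3}/2}f(\tilde a)$.
\end{itemize}
So $\E[f(\tilde a')|\tilde a]\le(1-\xi/2)f(\tilde a)+2$ for small $q$. In
stationarity, $\E f(a)\le\E f(\tilde a)\le4/\xi$, which proves \eqref{eq:full}.

\emph{Step 2: the lower bound.}
Since $1-pw_{j0}\ge q$, \eqref{eq:full} implies
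\begin{equation*}
\bar v:=\Prob(V_0=1|\Phi)\le\frac4\xi\prod_{j\in S}(1-pw_{j0}).
\end{equation*}
By \eqref{eq:age} and a union bound, $\Prob(\Delta_0\le n|\Phi)\le n\bar v$.
Summing the tail probabilities gives $\E[\Delta_0|\Phi]\ge1/(2\bar v)$. Averaging
over the event $\{|S|=k\}$, we obtain
\begin{equation}\label{eq:lower}
\bar\Delta\ge\frac\xi8\,e^{-\lambda\pi\varrho^2}\frac{\hat M^k}{k!}
=\exp\Big(k\ln\frac{e\hat M}k-O(\ln k)\Big).
\end{equation}
In case (ii), take $k=\lceil(1+\eta)^2k_*\rceil$ with $\eta$ small. The right side
then diverges, which proves (ii). In case (iii), put $x=y^{\delta-1}/e$, take
$k=\lceil\max\{(1+\eta)^2,x\}k_*\rceil$, and let $\eta\downarrow0$ after
$\lambda\to0$. This gives
\begin{equation}\label{eq:liminf}
\liminf\ (\ln\bar\Delta)/k_*\ge J(x).
\end{equation}

\emph{Step 3: small groups can be emptied.}
From now on we are in case (i) or (iii). Then $M=O(L)$, and hence
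$\lambda=O(Lq^{1-\delta})$. Put $\chi=p\mu_*z\in(0,1]$. We claim that for each
$\Lambda>0$ there are $c,\zeta>0$ such that, for small $q$ and uniformly in
$1\le k\le k_1:=(1-4\eta)k_*$,
\begin{equation}\label{eq:chi}
\tilde\E\big[\chi\,\big|\,|S|=k\big]\le(cq^{\zeta\eta})^k+O(q^\Lambda).
\end{equation}

Let $m=\lceil1/\eta\rceil$. Split $S$ into batches $S_1,\dots,S_m$, possibly
empty, of size at most $\lceil k/m\rceil$. In a block of slots $1,\dots,m+1$, let
$\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item For each $t\le m$ and $j\in S_t$, we have $U_j(t)=G_j(t)=1$, and
$W_{lj}(t)=0$ for every link $l\ne j$ outside $S_1\cup\dots\cup S_{t-1}$. Link $j$
has no arrival in slots $t+1,\dots,m+1$.
\item In slot $m+1$, we have $A_0=U_0=G_0=1$, and $U_lW_{l0}=0$ for all
$l\in\Phi\setminus S$.
\end{itemize}
On $\mathcal E$, whatever the initial buffers, batch $S_t$ is empty from slot
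$t+1$ to the end of the block, and link $0$ delivers a fresh packet in slot $m+1$.
Disjoint blocks are independent, so
$z\le\E[\Delta_0|\Phi]\le(m+1)/\Prob(\mathcal E|\Phi)$.

The number of conditions $W_{lj}(t)=0$ with $l,j\in S$ is
$\binom k2+\sum_t\binom{|S_t|}2\le(1+\eta)k^2/2$. By \eqref{eq:ell} and
$k\le k_1$, their joint probability is at least
$e^{-(1+\eta)^2\beta k^2/2}\ge q^{(1-2\eta)k}$. The second requirement has
probability $\xi p\mu_*\prod_{j\in S}(1-pw_{j0})^{-1}$. Multiplying all the
factors gives
\begin{equation}\label{eq:drain}
\chi\le\frac{m+1}\xi\,(s\epsilon^m)^{-k}q^{-(1-2\eta)k}
\prod_{j\in S}\Big[(1-pw_{j0})\prod_{l\notin S}e^{\ell_{lj}}\Big],
\end{equation}
where the inner product includes $l=0$.

Call a link $l\notin S$ \emph{near} if $\|X_l\|\le4r$, and \emph{far} otherwise.
Link $0$ is near. For each $j\in S$,
\begin{equation*}
\sum_{l\text{ far}}\ell_{lj}\le\Gamma:=\sum_{l\text{ far}}\theta(2r/\|X_l\|)^\alpha .
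\end{equation*}
Under $\tilde\Prob$, the links of $\Phi\setminus S$ are independent of $S$ and have
intensity $O(\lambda)$. Every exponential moment of $\Gamma$ is bounded as
$\lambda\to0$, so $\tilde\Prob(\Gamma>\eta L)=O(q^\Lambda)$. For a sufficiently
large constant $n_0$, the probability of more than $n_0$ near links is
$O(\lambda^{n_0})=O(q^\Lambda)$. Outside these two events, \eqref{eq:drain} gives
\begin{equation}\label{eq:drain2}
\chi\le c^kq^{-(1-\eta)k}
\prod_{j\in S}\Big[(1-pw_{j0})\prod_{l\text{ near}}e^{\ell_{lj}}\Big].
\end{equation}

Fix $0<\zeta<\min\{1-\delta,1/(\alpha n_0)\}$, and condition on $\Phi\setminus S$
and $|S|=k$. The links of $S$ are then i.i.d. Given $X_j$, the receiver $y_j$ is
uniform on a circle of radius $r$. It falls within distance $t$ of any given point
with probability at most $ct$. Since $\alpha\zeta n_0<1$, H\"older's inequality
bounds the conditional mean of $\prod_{l\text{ near}}e^{\zeta\ell_{lj}}$ by a
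constant. On the disk $\|x\|\le\varrho$ we have
$1-pw(x)\asymp q+\|x\|^\alpha$, and $X_j$ has density proportional to
$(1-pw)^{-1}$. The mean of $(1-pw_{j0})^\zeta$ is therefore at most
\begin{equation*}
c\,\frac{\int_{\|x\|\le\varrho}(q+\|x\|^\alpha)^{\zeta-1}dx}
{\int_{\|x\|\le\varrho}(q+\|x\|^\alpha)^{-1}dx}
\le c'\,\frac{q^{\delta+\zeta-1}}{q^{\delta-1}}=c'q^\zeta .
\end{equation*}
Since $\chi\le\chi^\zeta$, raising \eqref{eq:drain2} to the power $\zeta$ and
averaging proves \eqref{eq:chi}.

\emph{Step 4: the upper bound.}
Under $\tilde\Prob$, $|S|$ is Poisson with mean $\hat M$. Use \eqref{eq:chi} for
$1\le k\le k_1$, and $\chi\le1$ for all other $k$. Then
\begin{equation}\label{eq:upper}
s\,\E[z]=e^M\tilde\E[\chi]\le e^{M-\hat M}
\Big[\exp\big(c\hat Mq^{\zeta\eta}\big)+O\big(q^\Lambda e^{\hat M}\big)
+\sum_{k>k_1}\frac{\hat M^k}{k!}\Big].
\end{equation}
The prefactor tends to one. Since $\hat M=O(L)$, we can choose $\Lambda$ so that
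the second term in the bracket vanishes. The first term tends to one. The third is
at most
\begin{equation*}
\inf_{t\ge1}t^{-k_1}e^{t\hat M}=\exp\big(k_1J(\hat M/k_1)\big).
\end{equation*}
In case (i), $\limsup\hat M/k_1<1/e$ for small $\eta$, so the third term vanishes
too. Together with $z\ge1/s$, this gives $\E[z]-1/s\to0$ and proves (i). In case
(iii), \eqref{eq:upper} gives
$\limsup(\ln\bar\Delta)/k_*\le(1-4\eta)J(x/(1-4\eta))$. Letting $\eta\downarrow0$
and using \eqref{eq:liminf} proves (iii).

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
The integral in \eqref{eq:K} is finite because $\kappa>0$ and $2\alpha>3$.

\emph{Step 1: the derivative of $C_1$.}
Write $\psi=uP/D$ with $P=\xi/\nu+\epsilon pg$. All denominators in
\eqref{eq:defs} are at least $\xi^2$. Hence $P$ and $D$ are smooth functions of
$(p,u,v)$ on $[1/2,1]\times[0,1]^2$. Put $d_1=\xi+\epsilon\nu$. At $p=u=v=1$ we
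have $\sigma=0$, $b=b_0=b_1=1$, $h=1/\xi$, and $g=1$. At that point, therefore,
\begin{equation}\label{eq:corner}
P=d_1/\nu,\qquad D=0,\qquad
(\partial_pD,\partial_uD,\partial_vD)=-d_1\,(1+\kappa,\,1,\,\kappa).
\end{equation}
We have $\sigma\ge s\max\{1-pu,1-pv\}$. In the coordinates of \eqref{eq:C1}, we
also have $\|x\|+\|y_1-X_0\|\ge c\|(x,\varphi)\|$. Thus, for $p\ge1/2$,
\begin{equation}\label{eq:Dlow}
D\ge c\big(q+\min\{1,\|(x,\varphi)\|^\alpha\}\big).
\end{equation}
For $p<1$ this justifies differentiation under the integral:
\begin{equation*}
C_1'(p)=\int\frac{u\,\partial_pP}D\,d\mathsf m
+\int\frac{uP\,(-\partial_pD)}{D^2}\,d\mathsf m .
\end{equation*}
Since $D\ge s(1-pu)$, the first integral is
$O(q^{\delta-1})=o(q^{3/\alpha-2})$. In the second, the region
$\|(x,\varphi)\|>1$ contributes $O(1)$. On the remaining region substitute
\begin{equation*}
(x_1,\,x_2,\,x_2+r\varphi)=r(\theta q)^{1/\alpha}(\zeta_1,\zeta_2,\zeta_3),\qquad
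d\mathsf m=\frac{r^2(\theta q)^{3/\alpha}}{2\pi}\,d\zeta .
\end{equation*}
For fixed $\zeta$, as $q\to0$,
\begin{equation*}
\frac{1-u}q\to(\zeta_1^2+\zeta_2^2)^{\alpha/2},\qquad
\frac{1-v}q\to(\zeta_1^2+\zeta_3^2)^{\alpha/2}.
\end{equation*}
By \eqref{eq:corner}, $q^2uP(-\partial_pD)/D^2$ converges to $1/\nu$ times the
integrand in \eqref{eq:K}. By \eqref{eq:Dlow}, it is dominated by
$c(1+\|\zeta\|^\alpha)^{-2}$. This proves \eqref{eq:deriv}.

In particular, $C_1'(p)\to\infty$. The derivative of $C_{\rm MF}$ stays bounded,
because $a(\nu)\to\xi/d_1<1$. So $C_1-C_{\rm MF}$ is strictly increasing near
$p=1$, and it has no zero on some interval $(p_0,1)$.

\emph{Step 2: the optimum.}
Define
\begin{equation*}
\phi(q)=\frac1\xi-1+\frac1{(1-q)\nu}+\lambda e^{-N}C_1(1-q).
\end{equation*}
By Theorem~\ref{thm:bounds}, $\bar\Delta\ge\phi(q)$ for every $q\in(0,1)$. If
$q\asymp q_*$, then $\lambda\asymp q_*^{2-3/\alpha}$ and
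$M\asymp q_*^{1-1/\alpha}$. Since $\alpha>2$, the same theorem gives
\begin{equation}\label{eq:match}
\bar\Delta=\phi(q)+O(M^2)=\phi(q)+o(q_*)\qquad(q\asymp q_*).
\end{equation}
By \eqref{eq:deriv}, as $q$ and $\lambda$ tend to zero,
\begin{equation*}
\nu\phi'(q)=1+o(1)-(1+o(1))(q/q_*)^{3/\alpha-2}.
\end{equation*}
Fix $\eta\in(0,1)$. There are then $q_0,c>0$ such that, for small $\lambda$, we
have $\phi'\le-c$ on $(0,(1-\eta)q_*]$ and $\phi'\ge c$ on $[(1+\eta)q_*,q_0]$,
while $\phi'$ is bounded in between. For $q\ge q_0$, $\phi(q)$ exceeds
$1/\xi+1/\nu-1$ by a fixed amount, whereas $\phi(q_*)\to1/\xi+1/\nu-1$. As $\eta$
is arbitrary, $\phi(q)=\inf\phi+o(q_*)$ holds if and only if $q\sim q_*$. By
$\bar\Delta\ge\phi$ and \eqref{eq:match}, the same equivalence holds for
$\bar\Delta$, and
\begin{equation*}
\inf_p\bar\Delta=\frac1\xi+\frac1\nu-1+\frac{q_*}\nu+\lambda C_1(1-q_*)+o(q_*).
\end{equation*}

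It remains to integrate \eqref{eq:deriv}. For $\alpha>3$ this gives
$\lambda C_1(1-q_*)\sim\alpha q_*/((\alpha-3)\nu)$. For $\alpha=3$ it gives
$\lambda C_1(1-q_*)\sim(K/\nu)\lambda\ln(1/\lambda)$, while $q_*=K\lambda$. For
$\alpha<3$ the derivative is integrable, so $C_1(1^-)$ is finite. This limit is
positive because $\psi\ge\xi u/\nu$, and $q_*=o(\lambda)$. The three cases give
\eqref{eq:optval}.

\begin{thebibliography}{99}
\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often
should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.
\bibitem{BB} F.~Baccelli and B.~B{\l}aszczyszyn, ``A new phase transition for
local delays in MANETs,'' in \emph{Proc. IEEE INFOCOM}, 2010, arXiv:1002.0855.
\bibitem{Hae} M.~Haenggi, ``The local delay in Poisson networks,'' \emph{IEEE
Trans. Inf. Theory}, vol.~59, no.~3, 2013.
\bibitem{HZZ} Y.~Hu, Y.~Zhong, and W.~Zhang, ``Age of information in Poisson
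networks,'' in \emph{Proc. WCSP}, 2018, arXiv:1809.02981.
\bibitem{MAD} P.~D. Mankar, M.~A. Abd-Elmagid, and H.~S. Dhillon, ``Spatial
distribution of the mean peak age of information in wireless networks,''
arXiv:2006.00290, 2020.
\bibitem{Sun} X.~Sun, F.~Zhao, H.~H. Yang, W.~Zhan, X.~Wang, and T.~Q.~S. Quek,
``Optimizing age of information in random-access Poisson networks,''
arXiv:2101.00817, 2021.
\bibitem{YAQP} H.~H. Yang, A.~Arafa, T.~Q.~S. Quek, and H.~V. Poor, ``Age of
information in random access networks: A spatiotemporal study,'' in \emph{Proc.
IEEE GLOBECOM}, 2020, arXiv:2008.07717.
\bibitem{YAQPj} H.~H. Yang, A.~Arafa, T.~Q.~S. Quek, and H.~V. Poor,
``Spatiotemporal analysis for age of information in random access networks under
last-come first-serve with replacement protocol,'' \emph{IEEE Trans. Wireless
Commun.}, vol.~21, no.~4, pp.~2813--2829, 2022, arXiv:2109.08825.
\bibitem{Loy} R.~M. Loynes, ``The stability of a queue with non-independent
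inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58,
no.~3, 1962.
\bibitem{SBF} A.~Sankararaman, F.~Baccelli, and S.~Foss, ``Interference queueing
networks on grids,'' \emph{Ann. Appl. Probab.}, vol.~29, no.~5, 2019,
arXiv:1710.09797.
\bibitem{CGHS} X.~Chen, K.~Gatsis, H.~Hassani, and S.~Saeedi Bidokhti, ``Age of
information in random access channels,'' arXiv:1912.01473, 2019.
\bibitem{YK} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time
status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65,
no.~3, pp.~1807--1827, 2019.
\bibitem{Fou} E.~Fountoulakis, T.~Charalambous, N.~Nomikos, A.~Ephremides, and
N.~Pappas, ``Information freshness and packet drop rate interplay in a two-user
multi-access channel,'' arXiv:2006.01515, 2020.
\bibitem{RS} M.~I. Reiman and B.~Simon, ``Open queueing systems in light
traffic,'' \emph{Math. Oper. Res.}, vol.~14, no.~1, 1989.
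\bibitem{Bla} B.~B{\l}aszczyszyn, ``Factorial moment expansion for stochastic
systems,'' \emph{Stochastic Process. Appl.}, vol.~56, no.~2, 1995.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.
\end{thebibliography}
\end{document}
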